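# Asking Without Knowing the Odds: Prior-Free Clarification Requests Under Limited Human Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI agent that lacks a requirement can search for it or ask a human whom it shares with other agents. Wang, Liu, and Wang (2026) model this choice for a batch of tasks with known search probabilities. They leave open how to act when those probabilities are unknown, and whether a constant-factor guarantee exists when search is useful. We answer both questions with policies that know the costs, the work, and the human's availability rate, but nothing about search success. Our benchmark is a clairvoyant controller that foresees every search outcome and every available period.

Under independent availability, a deterministic policy costs at most 3.79 times this benchmark on every instance. If the human is always available, its factor is $(3+\sqrt5)/2\approx2.618$, and no deterministic policy has a smaller one. A randomized policy attains the factor $\rho+o(1)$ as the number of tasks grows with work, fees, and weights in fixed ranges. Here $\rho=\theta^{-2}\approx1.9585$, where $\theta>0$ solves $\theta^2+e^{-\theta}=1$. This constant is optimal, even among policies that are told the true search probabilities. The randomized guarantee extends to a human who works in sessions, given a bound on how uneven availability is.

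## 1 Introduction

A person who delegates several tasks to AI agents must also supply what the instructions left out. An agent preparing a purchase order may need a delivery deadline. It can look through old correspondence, which consumes time and compute, or it can ask. Questions from all agents reach the same person, so each answer makes the other agents wait.

Wang, Liu, and Wang (2026) formulate this problem as a dynamic program and propose the Pairwise Coordination Policy (PCP). They prove that PCP costs at most twice the optimum once no search can succeed, and they ask for a constant factor when search remains useful. Their controller also needs two probabilities for each task: that the requirement is on record, and that one attempt finds it. These are hard to obtain for a task that is performed only once. The case in which they are unknown is the second problem that their paper leaves open.

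Without such probabilities, a single agent faces a rent-or-buy decision: it can search until its spending matches the price of asking. In a portfolio, that price is itself unknown. Suppose that a hundred agents are searching. If most are about to succeed, the human will be free, and an agent with an expensive search should ask. If most will fail, a long queue is coming, and the same agent should search. The controller learns which case it faces only by paying for searches.

We determine how much this ignorance costs. We let the number of searches that each task needs be arbitrary, and we compare with a clairvoyant controller. Write
$$
\varphi=\frac{1+\sqrt5}{2},\qquad \theta^2+e^{-\theta}=1\quad(\theta\approx0.71456),\qquad \rho=\frac1{\theta^2}\approx1.9585 .
$$
The table lists the factors that we prove relative to this benchmark.

| Policy and setting | Guarantee | Lower bound |
|---|---|---|
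| Deterministic; human always available; any portfolio | $\varphi^2\approx2.618$ | $\varphi^2$ |
| Deterministic; independent availability at any rate; any portfolio | $3.79$ | not claimed tight |
| Randomized; fixed availability process; $n\to\infty$ tasks with work, fees, and weights in fixed ranges | $\rho+o(1)$ | $\rho$ under independent availability, even with known probabilities |

Search costs and search lengths are unrestricted in every row. The clairvoyant optimum is a lower bound on the value of the dynamic program, so each guarantee also holds against that value. In contrast, we show that PCP with correct probabilities can exceed it by a factor of order $\sqrt n$.

Both of our policies post a price for human attention and let an agent wait for the human only after it has searched enough relative to that price. The price rises when too many agents pass this test, which sends some of them back to search. It therefore responds to demand that has already survived costly searching.

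Section 2 reviews earlier work, and Section 3 states the model. Section 4 gives the lower bounds, Section 5 presents the policies and their guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 Literature Review

Our problem connects clarification by agents, rent-or-buy decisions, scheduling with rejection, and price-based online algorithms.

### 2.1 Clarification and shared attention

We take the model, and the pairwise expression for the price of attention, from Wang, Liu, and Wang (2026). Dahiya et al. (2022) allocate operators among robots with known dynamics. Trinh et al. (2026) measure whether agents ask for help when they should. Kiyani et al. (2026) give a distribution-free online rule for when a single agent should seek support. We bound the total cost of many agents whose requests delay one another.

### 2.2 Rent-or-buy decisions

Ski rental has optimal ratio $2$ for deterministic policies (Karlin et al. 1988) and $e/(e-1)$ for randomized ones (Karlin et al. 1994). Our random thresholds use a truncated form of the exponential density in the latter paper. Zhang and Conitzer (2020) and X. Wang et al. (2025) study several items or agents when buying together is cheaper. Here buying together is more expensive, because buyers queue. Renting also takes time, so the queue is being served while demand is still being discovered.

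### 2.3 Scheduling with rejection

Without independent work and with an always-available human, our benchmark schedules unit jobs with rejection penalties (Engels et al. 2003). Domaniç and Plaxton (2014) relate this problem to unit-demand auctions. In the online version of Epstein, Noga, and Woeginger (2002), a job reveals its penalty on arrival. In our problem a penalty is learned only by paying it. The constant $\varphi^2$ also arises in other scheduling problems (Bartal et al. 2000; Cole et al. 2011).

### 2.4 Prices and online duality

Our analysis follows the online primal–dual method (Buchbinder and Naor 2009), which Azar et al. (2016) extend to convex objectives. Raising prices on excess demand comes from ascending auctions (Demange, Gale, and Sotomayor 1986). We write the cost of Smith's (1956) rule as a quadratic form, as Cole et al. (2011) do. To handle prices that depend on our own random choices, we take a union bound over price histories, in the spirit of Devanur and Hayes (2009). Each task's outcome is recovered from that history and its own data, as in the billboard argument of Hsu et al. (2014).

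## 3 Model

### 3.1 Tasks, agents, and the human

There are $n$ tasks, all present at the start, each with its own agent. Task $i$ has $b_i\ge0$ units of independent work and one missing requirement. It is complete when the work is done and the requirement has been resolved, either by a successful search or by an answer.

Period $t=1,2,\ldots$ proceeds as follows.

1. The controller may submit questions. Each task submits at most once.
2. Availability $A_t\in\{0,1\}$ is revealed. If $A_t=1$, the controller may have one pending question answered.
3. Each agent makes one search, performs one unit of work, or waits.
4. Outcomes take effect. A successful search withdraws the task's pending question, if any.

Unless stated otherwise, the $A_t$ are independent with mean $a\in(0,1]$.

Theorem 3 allows a more general human. We say that availability has *rate* $a$ and *imbalance* $\Delta$ if, for some filtration to which $(A_t)$ is adapted, there is an adapted process $|\xi_t|\le\Delta$ such that
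$$
\sum_{t'\le t}(A_{t'}-a)+\xi_t\quad\text{is a martingale.}\tag{1}
$$
Independent availability has $\Delta=0$. Condition (1) also holds if $A_t=A(X_t)$ for a finite irreducible Markov chain with transition matrix $M$ and stationary mean $a>0$. To see this, solve $v-Mv=A-a$ and take $\xi_t=(Mv)(X_t)$. This covers random sessions and periodic timetables. Availability is always independent of search outcomes and of the policy's random choices.

### 3.2 Search and information

Let $K_i\in\{1,2,\ldots,\infty\}$ be the index of task $i$'s first successful search. We treat $K=(K_1,\ldots,K_n)$ as fixed and hidden. A policy is *prior-free* if it uses only the costs, the amounts of work, the availability parameters, and what it has observed.

In the *Bayesian model* of Wang, Liu, and Wang (2026), the $K_i$ are independent and their laws are known. With probability $p_i<1$, $K_i$ is geometric with success probability $\alpha_i$. Otherwise it is infinite.

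### 3.3 Costs and benchmark

Task $i$ costs $w_i>0$ for each period at whose start it is incomplete, $c_i>0$ per search, $\kappa_i\ge0$ for a submission, and $\eta\ge0$ for an answer. Put
$$
\bar w=\max_iw_i,\qquad s_i=w_i+c_i,\qquad f_i=\kappa_i+\eta,\qquad x_i=w_ib_i+s_iK_i .
$$
Thus $s_i$ is the full cost of a period of search, and $x_i$ is the cost of finishing task $i$ without the human.

Let $J(K)$ be a policy's expected total cost. Let $\mathrm{OPT}(K)$ be the expectation, over availability, of the least cost achievable with advance knowledge of $K$ and of all $A_t$. We omit $K$ when it is fixed. The optimal value $V^*$ of the Bayesian model satisfies $V^*\ge\mathbb E\,\mathrm{OPT}(K)$.

### 3.4 A price bound on the benchmark

A *price function* is a continuous, piecewise linear, nondecreasing function $\Pi$ on $[0,\bar w]$ with $\Pi(0)=0$. We read $\Pi(w)$ as the price of an answer for a task of weight $w$.

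**Lemma 1 (Price bound).** *Let $G(h)=\mathbb E\sum_{t\ge1}A_t(h-t)^+$. For every availability process and every price function $\Pi$,*
$$
\mathrm{OPT}\ \ge\ \sum_i\min\bigl\{x_i,\ \max\{w_ib_i,\ f_i+\Pi(w_i)\}\bigr\}-\int_0^{\bar w}G(\Pi'(u))\,du .\tag{2}
$$

Each task either finishes alone or pays the price, and the integral corrects for the answers that the human can supply below that price. Because (2) holds for every $\Pi$, we may apply it to the prices reached at the end of a run.

## 4 How much must be lost without foresight?

The hard instances already occur among tasks with identical observable data.

**Theorem 1 (Lower bounds).** *Consider $n$ tasks with $w_i=1$, $b_i=0$, $\kappa_i=\eta=0$, and $c_i=\sqrt n$, and let $n\to\infty$.*

*(i) If $a=1$, every deterministic prior-free policy has $J(K)\ge(\varphi^2-o(1))\,\mathrm{OPT}(K)$ for some $K$.*

*(ii) For every fixed $a\in(0,1]$, there are common parameters $p$ and $\alpha$, depending on $n$, for which the Bayesian model has*
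$$
V^*\ge(\rho-o(1))\,\mathbb E\,\mathrm{OPT}(K).
$$
*Hence every randomized prior-free policy has $J(K)\ge(\rho-o(1))\,\mathrm{OPT}(K)$ for some $K$.*

In part (i), each agent stops one search short of success. In part (ii), search is nearly memoryless, so failures say almost nothing about which tasks deserve the human. The second bound applies to the exact dynamic program with correct parameters. We show next that it can be matched without them.

## 5 Coordinating a portfolio: ascending prices

### 5.1 Pairwise forecasts can fail

PCP estimates future cost by adding the optimal one-task values and, for each pair, the extra cost of sharing one human. It then minimizes the current cost plus the expected estimate after one period.

**Proposition 1 (No constant factor for PCP).** *There are Bayesian instances with $\Theta(n)$ tasks, unit weights, no work, no fees, and $a=1$ on which PCP costs $\Omega(\sqrt n)\,V^*$ under every tie rule.*

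In these instances, many tasks would ask if they shared the human with only one other task. In the full portfolio they resolve themselves cheaply. PCP counts them as future demand and buys expensive searches to avoid a queue that need never form.

### 5.2 The Ascending Price Policy

Let $0=u_0<u_1<\cdots<u_m=\bar w$, where $u_1,\ldots,u_m$ are the distinct weights. *Layer* $\ell$ contains the tasks with $w_i\ge u_\ell$ and has width $d_\ell=u_\ell-u_{\ell-1}$. The Ascending Price Policy (APP) keeps a real *quota* $q_\ell$ for each layer, initially zero. Its price function has slope $q_\ell/(\varphi a)$ on $(u_{\ell-1},u_\ell)$, so that
$$
\Pi(w_i)=\frac1{\varphi a}\sum_{\ell:\,u_\ell\le w_i}d_\ell q_\ell .
$$
An unresolved task with $k_i$ failed searches is *ready* if
$$
w_ib_i+s_i(k_i+1)>f_i+\Pi(w_i).\tag{3}
$$
The left side is the smallest value of $x_i$ consistent with those failures.

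**Algorithm 1 (APP).** In each period:

1. For $\ell=1,\ldots,m$, raise $q_\ell$ continuously, if necessary, until at most $q_\ell$ tasks of layer $\ell$ are ready.
2. Select a ready task of largest weight, if there is one. Submit its question if needed, and have it answered if the human is available.
3. Let every unresolved task that is not ready search. All other agents work if they have work left.

Raising a quota can only shrink the ready set, so all quotas are respected after step 1.

**Theorem 2 (Deterministic guarantee).** *Under independent availability, for every portfolio and every $K$,*
$$
J^{\rm APP}\le\min\Bigl\{3.79\,\mathrm{OPT},\ \ \varphi^2\,\mathrm{OPT}+(1-a^2)\sqrt{\bar w\,\mathrm{OPT}/a}\Bigr\}.
$$
*In particular, when $a=1$, APP attains the optimal deterministic factor $\varphi^2$.*

Since $\mathrm{OPT}\ge\sum_iw_i$, the bound also tends to $\varphi^2\,\mathrm{OPT}$ for any fixed $a$ when the largest weight is a vanishing share of the total.

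### 5.3 The Randomized Price Policy

To go below $\varphi^2$, agents must tolerate different amounts of failure. The constant $\rho$ has a simple source. Let $Z$ have density $(\rho-1)e^z$ on $[0,\theta]$, which integrates to one because $\rho=1/(1-e^{-\theta})$. An agent that spends up to $ZP$ on search and then pays $P$ has expected cost $\rho\min\{x,\theta P\}$.

Now suppose that $a=1$ and that $P$ tasks of unit weight each pay $P$. Their payments exceed their waiting cost by about $P^2/2$. At price $\theta P$, the correction in Lemma 1 is about $\theta^2P^2/2$. The surplus covers $\rho$ times the correction because $\rho\theta^2=1$. The Randomized Price Policy (RPP) preserves this balance when weights and search speeds differ and answers are given while prices are still rising.

Fix $\varepsilon\in(0,1/2]$ and define
$$
\Gamma=\frac{1+\Delta}a+\max_i\Bigl(b_i+\frac{f_i}{w_i}\Bigr),\qquad D=\frac{\Gamma}{\varepsilon^3}.
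$$
Round $w_i$ up to the nearest number $\omega_i$ of the form $\bar w(1+\varepsilon)^{-j}$, with integer $j\ge0$. Tasks with the same rounded weight form a *class*.

RPP keeps a *list* $Q$ of tasks, initially empty, with pairwise price
$$
\pi_Q(u)=\frac1a\sum_{j\in Q}\min\{u,\omega_j\}.
$$
It also keeps a *record* $R$ on $[0,\bar w]$, initially $R(u)=Du$. The price $P(\omega)$ of a class is the smallest number $D\omega(1+\varepsilon)^\ell$, with integer $\ell\ge0$, that is at least $R(\omega)$. We call $\ell$ the class's *level*.

Each task draws an independent copy $Z_i$ of $Z$ and sets $\zeta_i=\max\{Z_i,\varepsilon\}$. It has a *meter* $\mu_i$, initially $w_ib_i$, and a *target* $\zeta_iP(\omega_i)$. The initial meter is below the target. In RPP, readiness is a flag set by the algorithm, and no task is initially ready.

**Algorithm 2 (RPP).** In each period:

1. In the heaviest class that has a ready task, select the ready task whose latest registration is earliest, breaking ties by index. Submit its question if needed. If the human is available, have it answered, clear its flag, and remove it from $Q$.
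2. Every task that began the period unresolved and not ready sets $\mu_i\leftarrow\min\{\mu_i+s_i,\ \zeta_iP(\omega_i)\}$. It makes its $k$th search in the period in which $\mu_i$ first reaches $w_ib_i+ks_i$. Agents that do not search work if they have work left.
3. After outcomes take effect, scan the unresolved tasks once in index order. If task $i$ is not ready and its meter equals its current target, it *registers*:
   - (a) It becomes ready, joins $Q$ if it is not already there, and receives the *tag* $\sigma_i=P(\omega_i)$.
   - (b) Set $R\leftarrow\max\{R,\pi_Q\}$ and update the prices. In each class whose price rises, all tasks cease to be ready.
   - (c) While some $j\in Q$ has $\pi_Q(\omega_j)>\sigma_j$, delete one such $j$ from $Q$.

The list is an accounting device. A task stays on it after resuming search, and even after a successful search, until step 3(c) deletes it.

**Theorem 3 (Randomized guarantee).** *There is an absolute constant $C$ such that, under availability with rate $a$ and imbalance $\Delta$, for every portfolio and every $K$,*
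$$
J^{\rm RPP}\le(\rho+C\varepsilon)\,\mathrm{OPT}+C\,\frac{a\bar w\,\Gamma^2L^6}{\varepsilon^7},
\qquad L=\log\frac{2n\Gamma\bar w}{\varepsilon\min_iw_i}.\tag{4}
$$
*If $\Gamma$ and $\bar w/\min_iw_i$ remain bounded as $n\to\infty$, then $\varepsilon=n^{-1/8}$ gives $J^{\rm RPP}\le(\rho+o(1))\,\mathrm{OPT}$, uniformly over all search costs and all $K$.*

Theorems 1(ii) and 3 identify $\rho$ as the optimal factor for large portfolios in this regime. Knowing the search probabilities can help on a particular instance, but it cannot lower this worst-case factor.

The proof has two main parts. A potential function shows that the prices charged cover both the waiting cost and the correction in Lemma 1. A monotonicity argument then shows that, for a fixed history of prices and service cutoffs, a task with a smaller $\zeta_i$ stops at a price that is no higher. This keeps the single-agent calculation valid while prices move.

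### 5.4 Guarantees in the Bayesian model

Averaging over $K$ and using $V^*\ge\mathbb E\,\mathrm{OPT}(K)$ gives the constant factor that Wang, Liu, and Wang (2026) ask for.

**Corollary 1.** *In the Bayesian model, APP costs at most $3.79\,V^*$ on every instance, and at most $\varphi^2V^*$ when $a=1$. In the limit described in Theorem 3, RPP costs at most $(\rho+o(1))V^*$. Neither policy uses $p_i$ or $\alpha_i$.*

The same argument applies to any joint law of $K$, including correlated search outcomes. Both policies need only polynomially many arithmetic operations in $n$ per period. RPP stores $R$ only at the class weights.

## 6 Conclusion

Agents that share a human can be coordinated within a small constant factor of hindsight without forecasting their searches. It is enough to post a price for attention, require search effort in proportion to that price, and raise the price when the queue grows. Randomizing the required effort lowers the optimal factor for large portfolios to about $1.9585$.

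The results have limits. The additive term in (4) is large, so Theorem 3 identifies a limiting constant, while Theorem 2 is the useful bound for a handful of agents. We have not run numerical experiments. We do not know whether $\rho$ is attainable on every finite portfolio when $a=1$, nor the exact deterministic factor when $a<1$. Our optimality claims concern the clairvoyant benchmark, and smaller factors relative to $V^*$ are not excluded. Finally, both policies use the availability rate, and the model has a single batch of tasks with one requirement each.

## Appendix A: Proofs

Under independent availability, $G(h)=a\,g(h)$, where
$$
g(h)=\sum_{t\ge1}(h-t)^+=\frac{h(h-1)}2+\beta(h),\qquad \beta(h)=\frac{\{h\}(1-\{h\})}2,
$$
and $\{h\}$ is the fractional part of $h$. We use three facts for $h\ge0$:
$$
g(h)\le\frac{h^2}2,\qquad \varphi^2g(h/\varphi)\le g(h),\qquad a^2g(h/a)-g(h)\le\frac{(1-a^2)h}2.\tag{5}
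$$
The first follows from $\beta(h)\le h/2$. The second holds because $g(h)/h^2$ is nondecreasing: on $(k,k+1)$ its derivative is $k(k+1-h)/h^3$. In the third, the left side equals $(1-a)h/2+a^2\beta(h/a)-\beta(h)$. Since $\beta$ is nonnegative and $\frac12$-Lipschitz, the last two terms sum to at most $a(1-a)h/2$.

### A.1 Proof of Lemma 1

Fix the availability sequence and a schedule that completes all tasks. A task that receives no answer costs at least $x_i$. A task answered in period $T_i$ costs at least $f_i+w_i\max\{b_i,T_i\}$, which is at least
$$
\max\{w_ib_i,\ f_i+\Pi(w_i)\}-(\Pi(w_i)-w_iT_i)^+ .
$$
Moreover,
$$
(\Pi(w_i)-w_iT_i)^+\le\int_0^{\bar w}(\Pi'(u)-T_i)^+du .
$$
The $T_i$ are distinct available periods, so these corrections sum to at most $\int_0^{\bar w}\sum_tA_t(\Pi'(u)-t)^+du$. Taking expectations proves (2). ∎

### A.2 Proof of Theorem 1

Write $c=\sqrt n$.

*Part (i).* Run the policy with every $K_i=\infty$. If it does not finish, its ratio is infinite. Otherwise, let $k_i$ be the number of searches of task $i$. The run is identical when $K_i=k_i+1$ for all $i$, and it costs
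$$
J\ge \frac{n(n+1)}2+c\sum_ik_i .
$$
The clairvoyant can ask for the $m=\lceil n/\varphi\rceil$ tasks with the largest $k_i$ and let the rest search. Since $1-1/\varphi=\varphi^{-2}$,
$$
\mathrm{OPT}\le\frac{m(m+1)}2+\varphi^{-2}(c+1)\sum_i(k_i+1)\le\bigl(\varphi^{-2}+O(n^{-1/2})\bigr)J .
$$

*Part (ii).* Set $B=ne^{-\theta}/(a\theta)$, $\alpha=c/B$, and $p=1-1/n$. Consider any policy of finite expected cost, and let $S$ be its set of answered tasks.

Each search succeeds with conditional probability at most $\alpha$, so expected search fees are at least $B(n-\mathbb E|S|)$. The answer times satisfy
$$
\sum_{i\in S}T_i\ge B|S|-\sum_tA_t(B-t)^+ .
$$
By (5), $V^*\ge nB-aB^2/2$. This quantity is $\Theta(n^2)$ because $aB<n$.

The clairvoyant can ask exactly when $\alpha K_i>\theta$. As $n\to\infty$, $\alpha K_i$ converges in law to a unit exponential variable. The tasks that search therefore cost, in expectation,
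$$
n\,\frac{c+1}\alpha\,\mathbb E[\alpha K_i;\ \alpha K_i\le\theta]=nB(1-e^{-\theta}-\theta e^{-\theta})+o(n^2).
$$
The number $N$ that ask is binomial with mean $ne^{-\theta}+o(n)$, and these tasks cost $\mathbb E[N(N+1)]/(2a)$. Using $ne^{-\theta}=a\theta B$ and $1-e^{-\theta}=\theta^2$, we obtain
$$
\mathbb E\,\mathrm{OPT}\le\theta^2nB-a\theta^2B^2+\frac{a\theta^2B^2}2+o(n^2)=\theta^2\Bigl(nB-\frac{aB^2}2\Bigr)+o(n^2).
$$
The last claim follows because every prior-free policy has $\mathbb EJ(K)\ge V^*$. ∎

### A.3 Proof of Proposition 1

Let $n\ge16$ be a square. Take $n$ cheap tasks with $(c_i,\alpha_i,p_i)=(1,\frac12,1-\frac1n)$ and $\sqrt n$ expensive tasks with $(c_i,\alpha_i,p_i)=(\frac n{10},1,\frac12)$.

One unresolved task has optimal value $1$. Two have optimal value $3$, because the first period costs $2$ and either a search or a second period adds at least $1$. Thus PCP's estimate with $N$ unresolved tasks is $N(N+1)/2$.

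Consider a first-period plan in which some expensive task is neither answered nor searched. Let $N'$ count the other tasks that are unresolved afterward. Each unanswered cheap task survives with probability at least $\frac12$, so $\mathbb EN'\ge(n-1)/2$. Adding the search changes PCP's objective by
$$
\frac n{10}-\frac{1+\mathbb EN'}2<0 .
$$
PCP's search caps permit this search, since here they exclude it only if its cost is at least $(n+\sqrt n)^2/2$. PCP therefore pays at least $(\sqrt n-1)n/10$.

Alternatively, search each cheap task up to $\lceil\log_2n\rceil$ times and then answer all remaining tasks. The searches cost $O(n)$ in expectation, including their delay. The number $N$ of remaining tasks is $\sqrt n$ plus a binomial variable of mean at most $2$. They add $O(\mathbb E[N\log n+N^2])=O(n)$. Hence $V^*=O(n)$. ∎

### A.4 Proof of Theorem 2

Quotas never exceed $n$, so each task searches finitely often and APP finishes almost surely. From now on, $q_\ell$ and $\Pi$ denote final values. Define
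$$
y_i=\min\bigl\{x_i,\max\{w_ib_i,f_i+\Pi(w_i)\}\bigr\},\qquad Y=\sum_iy_i .
$$

*Search and work.* If task $i$ makes $k_i$ searches in total, then $w_ib_i+s_ik_i\le y_i$. Indeed, $k_i\le K_i$, and (3) failed just before its last search, if it made one.

*Prices faced by ready tasks.* Let $q_{i\ell}$ be the supremum of the quota of layer $\ell$ over the moments at which task $i$ is ready, including moments within step 1. Set $q_{i\ell}=0$ if the task is never ready. Put
$$
\Pi_i=\frac1{\varphi a}\sum_{\ell:\,u_\ell\le w_i}d_\ell q_{i\ell}.
$$
Quotas only rise, so these suprema are approached simultaneously. For a task that is ever ready, (3) gives $f_i+\Pi_i\le x_i$. Also $\Pi_i\le\Pi(w_i)$. Hence such a task satisfies
$$
f_i+\Pi_i\le y_i.\tag{6}
$$

*Waiting in one layer.* Let $N_\ell(t)$ be the number of ready tasks in layer $\ell$ after step 1 of period $t$. We claim that
$$
\sum_tA_tN_\ell(t)+g(q_\ell)\le\sum_{i:\,w_i\ge u_\ell}q_{i\ell},
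\qquad
q_\ell^2\le\sum_{i:\,w_i\ge u_\ell}q_{i\ell}.\tag{7}
$$
This is immediate if $q_\ell=0$. Otherwise, let $M$ be the number of tasks in the layer with $q_{i\ell}=q_\ell$. Throughout the last raise of this quota, the number of ready tasks in the layer exceeds the current quota. Therefore $M\ge q_\ell$, which gives the second inequality.

Whenever $A_tN_\ell(t)>0$, a task $j$ of the layer is answered. If the quota is still below its final value, then $N_\ell(t)\le q_{j\ell}<q_\ell$. Once the quota is final, every ready task in the layer is one of the $M$ tasks above. At the $r$th subsequent answer in the layer, $N_\ell(t)\le\min\{q_\ell,M-r+1\}$. These answers contribute at most
$$
\sum_{k=1}^M\min\{q_\ell,k\}=Mq_\ell-g(q_\ell).
$$
Adding the earlier answers proves (7).

*Total cost.* In every period, an incomplete task searches, is ready, or works after resolution. Only tasks that become ready pay submission or answer fees. Since $N_\ell(t)$ is determined before $A_t$, the expected delay cost of ready tasks is
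$$
\frac1a\,\mathbb E\sum_\ell d_\ell\sum_tA_tN_\ell(t).
$$
By (6), (7), and $1+\varphi=\varphi^2$,
$$
J^{\rm APP}\le\mathbb E\Bigl[Y+\sum_{i\text{ ever ready}}(f_i+\varphi\Pi_i)-\frac1a\sum_\ell d_\ell g(q_\ell)\Bigr]
\le\mathbb E\Bigl[\varphi^2Y-\frac1a\sum_\ell d_\ell g(q_\ell)\Bigr].\tag{8}
$$
On every run, Lemma 1 gives
$$
Y\le\mathrm{OPT}+a\sum_\ell d_\ell\,g\bigl(q_\ell/(\varphi a)\bigr).\tag{9}
$$

Let $U=a^{-1}\sum_\ell d_\ell q_\ell^2$. By (6) and (7), $U\le\varphi Y$. By (5), the last term of (9) is at most $U/(2\varphi^2)\le Y/(2\varphi)$. Hence $Y\le\mathrm{OPT}/(1-1/(2\varphi))$. This yields $U\le4\,\mathrm{OPT}$ and, by (8), $J^{\rm APP}\le3.79\,\mathrm{OPT}$.

For the other bound, substitute (9) into (8) and use the last two facts in (5):
$$
J^{\rm APP}\le\varphi^2\,\mathrm{OPT}+\frac{1-a^2}{2a}\,\mathbb E\sum_\ell d_\ell q_\ell .
$$
By Cauchy–Schwarz, $a^{-1}\sum_\ell d_\ell q_\ell\le\sqrt{\bar wU/a}\le2\sqrt{\bar w\,\mathrm{OPT}/a}$. ∎

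### A.5 Proof of Theorem 3

The record is always a price function with $Du\le R(u)\le nDu$, so each class has finitely many levels. By (1) and the martingale strong law, the human is available infinitely often. Thus RPP finishes almost surely.

Let $P_i^{\rm end}$ be the final price of task $i$'s class. In this proof, put
$$
y_i=\min\{x_i,\theta P_i^{\rm end}\},\qquad Y=\sum_iy_i,\qquad \mathcal E(R)=\frac a2\int_0^{\bar w}R'(u)^2\,du .
$$
We write $\mathcal E$ for the final value of $\mathcal E(R)$.

**Step 1: invariants.** Between registrations, $\pi_Q\le R$, and $\pi_Q(\omega_j)\le\sigma_j$ for every $j\in Q$. Step 3 restores both properties, and removing a task only lowers $\pi_Q$.

A ready task's tag equals its current price. During step 3(c), that price is at least $R(\omega_j)\ge\pi_Q(\omega_j)$. Hence ready tasks are never deleted, and all of them belong to $Q$.

Every listed task $j$ also satisfies
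$$
R(\omega_j)\le\sigma_j+\omega_j/a,\qquad P(\omega_j)\le(1+\varepsilon)\sigma_j.\tag{10}
$$
Indeed, $R(\omega_j)\le\sigma_j$ when the tag is assigned. Immediately before that registration, and before each later one while $j$ remains listed, $\pi_Q(\omega_j)\le\sigma_j$. An insertion adds at most $\omega_j/a$, which proves the first inequality. The second follows because $\omega_j/a\le\varepsilon\sigma_j$ and $(1+\varepsilon)\sigma_j$ is the next price level.

**Step 2: separating the costs.** Let $k_i$ be task $i$'s total number of searches. Let $r_i$ count the periods in which its meter moves onto its target and the task is still unresolved afterward. These periods have distinct levels, and the task registers at most $r_i$ times.

If $r_i\ge1$, the price $P$ in the last such period is at least $D\omega_i(1+\varepsilon)^{r_i-1}\ge\varepsilon D\omega_ir_i$. Also $y_i\ge\zeta_iP\ge\varepsilon P$. Therefore
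$$
\Gamma\omega_ir_i\le\varepsilon y_i.\tag{11}
$$

A full meter step of size $s_i$ contains exactly one search. So at most $r_i$ periods move the meter without a search. Let $W_t$ be the total true weight of the tasks that are ready at the start of period $t$. Then
$$
J^{\rm RPP}\le\mathbb E\Bigl[\sum_i\bigl(w_ib_i+s_ik_i+(w_i+f_i)r_i\bigr)+\sum_tW_t\Bigr].\tag{12}
$$

Since $W_t$ is determined before $A_t$, condition (1) gives, for each finite $T$,
$$
\mathbb E\sum_{t\le T}W_t(a-A_t)=\mathbb E\sum_{t\le T}W_t(\xi_t-\xi_{t-1}).
$$
On each interval during which task $i$ is ready, its contribution to the right side telescopes to at most $2\Delta w_i$. Letting $T\to\infty$,
$$
\mathbb E\sum_tW_t\le\frac1a\,\mathbb E\Bigl[\sum_tA_tW_t+2\Delta\sum_iw_ir_i\Bigr].\tag{13}
$$

**Step 3: prices cover the waiting cost and the record.** Define a charge $\chi_i$ for each task. An answered task is charged its class price at the time of the answer. A task still in $Q$ at the end is charged $P_i^{\rm end}$. Other tasks are charged nothing. We show that, on every run,
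$$
\frac1a\sum_tA_tW_t+\mathcal E\le\sum_i\chi_i+\frac2a\sum_i\omega_ir_i+\frac{a\bar wD^2}2.\tag{14}
$$

Consider the potential
$$
\Phi=\sum_{j\in Q}R(\omega_j)-S(Q)-\mathcal E(R),\qquad
S(Q)=\frac1a\sum_{\substack{j,j'\in Q\\ j\le j'}}\min\{\omega_j,\omega_{j'}\}.
$$
For $j\in Q$, we have $S(Q)-S(Q\setminus\{j\})=\pi_Q(\omega_j)$. A registration by a task already in $Q$ leaves $Q$ and $R$ unchanged. Three events can change $\Phi$.

*Insertion of $i$, with the update of the record.* Let $Q^+=Q\cup\{i\}$, $R^+=\max\{R,\pi_{Q^+}\}$, and $\delta=R^+-R$. On $\{\delta>0\}$ we have $R^+=\pi_{Q^+}$. On $\{\delta=0\}$ we have $\delta'=0$ almost everywhere. Hence
$$
\mathcal E(R^+)-\mathcal E(R)\le a\int_0^{\bar w}(R^+)'\delta'=a\int_0^{\bar w}\pi_{Q^+}'\delta'=\sum_{j\in Q^+}\delta(\omega_j).
$$
It follows that $\Phi$ changes by at least $R(\omega_i)-\pi_{Q^+}(\omega_i)\ge-\omega_i/a$.

*Deletion of $j$.* The change is $\pi_Q(\omega_j)-R(\omega_j)>\sigma_j-R(\omega_j)\ge-\omega_j/a$, by (10).

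*Answer to $j$ in period $t$.* All ready tasks are listed, and none has rounded weight above $\omega_j$. Thus the change is $\pi_Q(\omega_j)-R(\omega_j)\ge W_t/a-\chi_j$.

Initially $\Phi=-a\bar wD^2/2$, and at the end $\Phi\le\sum_{j\in Q}\chi_j-\mathcal E$. Task $i$ is inserted at most $r_i$ times and deleted at most $r_i$ times. Summing the changes proves (14).

The terms in (12)–(14) that multiply $r_i$ total at most $3\Gamma\omega_i$. Together with (11), this gives
$$
J^{\rm RPP}\le\mathbb E\Bigl[\sum_i(w_ib_i+s_ik_i+\chi_i)+3\varepsilon Y-\mathcal E\Bigr]+\frac{a\bar wD^2}2.\tag{15}
$$

**Step 4: a short description of the run.** *Round* $\ell$ of a class consists of the periods that begin with the class at level $\ell$. A round may be empty, and the final round continues forever. The *key* of a registration is the pair (period, task index), ordered lexicographically. The *cutoff* of a round is the key of the last task of that class answered in it, or $-\infty$ if there is none. The *transcript* $H$ lists each class's final level and the starting period and cutoff of each of its rounds.

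Let $\mathcal H$ be the set of transcripts that can occur. There are $O(L/\varepsilon)$ classes with $O(L/\varepsilon)$ levels each, and so at most $\nu=O(L^2/\varepsilon^2)$ rounds. Every target is at most $(1+\varepsilon)^2nDs_i$. Thus each registration occurs within $4nD$ periods of the start of its round. Each round starts in period 1 or immediately after a registration. By induction, all periods named in a transcript are at most $5nD\nu$. Consequently,
$$
\log|\mathcal H|=O\bigl(\nu\log(nD\nu)\bigr)=O(L^3/\varepsilon^2).\tag{16}
$$

Fix $H\in\mathcal H$, a task $i$, and any $\zeta\in[\varepsilon,\theta]$. Let $P_t$ be the price of the task's class in period $t$ according to $H$. Run the meter update in every period with these prices, ignoring answers and search success. The gap between target and meter obeys
$$
\gamma_t=\bigl(\gamma_{t-1}+\zeta(P_t-P_{t-1})-s_i\bigr)^+,\qquad \gamma_0=-w_ib_i,\quad P_0=0 .
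$$
Prices never fall, so $\gamma_t$ is nondecreasing in $\zeta$. Let $\tau_{i\ell}(\zeta)$ be the first period of round $\ell$ with $\gamma_t=0$, or $\infty$ if there is none. It too is nondecreasing in $\zeta$.

Define $P_i(\zeta,H)$ as the price in the first round whose cutoff is at least $(\tau_{i\ell}(\zeta),i)$. If there is no such round, use the final price. Then
$$
P_i(\zeta,H)\text{ is nondecreasing in }\zeta\text{ and at most }P_i^{\rm end}.\tag{17}
$$
Writing $P=P_i(\zeta,H)$, set
$$
\psi_i(\zeta,H)=\begin{cases}(1+\zeta)P,&\zeta P<(1+\varepsilon)x_i,\\ x_i,&\text{otherwise.}\end{cases}
$$

We claim that, for the transcript $H$ of the actual run,
$$
w_ib_i+s_ik_i+\chi_i\le\psi_i(\zeta_i,H).\tag{18}
$$
While task $i$ is unresolved, its actual meter equals the meter just defined with $\zeta=\zeta_i$. Suppose that it is unresolved at the end of period $\tau_{i\ell}(\zeta_i)<\infty$. Then it is answered in round $\ell$ if and only if $(\tau_{i\ell}(\zeta_i),i)$ is at most the cutoff.

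For one direction, answers within a round occur in increasing order of keys. For the other, the cutoff task is answered in a later period of the same round. The price cannot change before that answer, so $i$ registers and stays ready until it is answered. It is either the cutoff task or has priority over it.

Now write $P=P_i(\zeta_i,H)$ and consider three cases.

- *Task $i$ is answered.* The equivalence shows that the answer occurs at price $P$. Its meter is then $\zeta_iP<x_i$. Thus $w_ib_i+s_ik_i\le\zeta_iP$ and $\chi_i=P$, which gives (18).
- *Task $i$ is resolved by search and is not in $Q$ at the end.* If some round's cutoff is at least $(\tau_{i\ell}(\zeta_i),i)$, the task must have been resolved by the end of that period. If there is no such round, $P$ is the final price. In both situations $x_i\le\zeta_iP$. The left side of (18) equals $x_i$, which is at most $\psi_i$.
- *Task $i$ is resolved by search and remains in $Q$.* Again $x_i\le\zeta_iP$. The task was unresolved when it received its last tag $\sigma_i$, so $\zeta_i\sigma_i<x_i$. It was never answered, so no round with price at most $\sigma_i$ meets the cutoff condition. By (10), the final price is at most one level above $\sigma_i$. Hence $P=P_i^{\rm end}\le(1+\varepsilon)\sigma_i$ and $\zeta_iP<(1+\varepsilon)x_i$. Therefore $x_i+\chi_i\le(1+\zeta_i)P=\psi_i$.

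**Step 5: one task and a fixed transcript.** For fixed $H\in\mathcal H$, the number $y_i$ is determined by $H$. We show that
$$
\mathbb E\,\psi_i(\zeta_i,H)\le(1+\varepsilon)^2\rho\,y_i,\tag{19}
$$
where $\zeta_i$ has its unconditional law.

By (17), the values of $Z_i$ for which the first case of $\psi_i$ applies form an initial interval of $[0,\theta]$. Let $z$ be its right endpoint, and let $\hat P$ be the largest value of $P_i$ on it. If the interval is empty, take $z=\hat P=0$. Then $z\hat P\le(1+\varepsilon)x_i$ and $z\hat P\le\theta P_i^{\rm end}$, so $z\hat P\le(1+\varepsilon)y_i$.

Since $1+\zeta_i\le(1+\varepsilon)(1+Z_i)$, this interval contributes at most
$$
(1+\varepsilon)\hat P\int_0^z(1+v)(\rho-1)e^v\,dv=(1+\varepsilon)(\rho-1)\hat Pze^z\le(1+\varepsilon)^2(\rho-1)e^zy_i .
$$
The remaining values have probability $\rho-(\rho-1)e^z$. If this probability is positive, then $x_i\le\theta P_i^{\rm end}$, and on those values $\psi_i=x_i=y_i$. Adding the two contributions proves (19).

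**Step 6: all transcripts at once.** The actual transcript depends on the $\zeta_i$, so (19) does not apply to it directly. Let $B(H)$ be the largest final price in $H$. For fixed $H$, the variables $\psi_i(\zeta_i,H)$ are independent and lie in $[0,2B(H)]$.

Any random variable $V\in[0,1]$ satisfies
$$
\mathbb Ee^{\varepsilon V}\le1+(e^\varepsilon-1)\mathbb EV\le e^{\varepsilon(1+\varepsilon)\mathbb EV}.
$$
By (19), the variable
$$
X_H=\frac{\varepsilon}{2B(H)}\sum_i\bigl(\psi_i(\zeta_i,H)-(1+\varepsilon)^3\rho\,y_i\bigr)
$$
therefore has $\mathbb Ee^{X_H}\le1$. Put $X=\max_{H\in\mathcal H}X_H^+$. A union bound gives $\Pr(X>\log|\mathcal H|+t)\le e^{-t}$ for $t\ge0$. By (16), $\mathbb EX^2=O(L^6/\varepsilon^4)$.

For the actual transcript and final record, Cauchy–Schwarz gives
$$
B(H)\le(1+\varepsilon)R(\bar w)\le(1+\varepsilon)\sqrt{2\bar w\mathcal E/a}.
$$
Hence
$$
\sum_i\psi_i(\zeta_i,H)-(1+\varepsilon)^3\rho Y\le\frac{2B(H)X}\varepsilon\le\varepsilon\mathcal E+\frac{2(1+\varepsilon)^2\bar wX^2}{a\varepsilon^3}.
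$$
Insert this and (18) into (15). Using $(1+\varepsilon)^3\rho+3\varepsilon\le(1+\varepsilon)^5\rho$ and $1/a\le a\Gamma^2$, we obtain
$$
J^{\rm RPP}\le\mathbb E\bigl[(1+\varepsilon)^5\rho Y-(1-\varepsilon)\mathcal E\bigr]+O\bigl(a\bar w\Gamma^2L^6/\varepsilon^7\bigr).\tag{20}
$$

**Step 7: comparison with the benchmark.** By (1), $\mathbb E\sum_{t\le\tau}A_t\le a\tau+2\Delta$. Integrating over $\tau\in[0,h]$ gives
$$
G(h)\le\frac{ah^2}2+2\Delta h\le(1+\varepsilon)\frac{ah^2}2+\frac{2\Delta^2}{\varepsilon a}.
$$
Let $\lambda=(1-\varepsilon)(1+\varepsilon)^{-8}$. With the final record $R$, apply Lemma 1 to
$$
\Pi(u)=\lambda\theta\,R\bigl(\min\{(1+\varepsilon)u,\bar w\}\bigr).
$$
We have
$$
\Pi(w_i)\ge\lambda\theta R(\omega_i)\ge\frac{\lambda\theta P_i^{\rm end}}{1+\varepsilon},
\qquad
\frac a2\int_0^{\bar w}(\Pi')^2=\lambda^2\theta^2(1+\varepsilon)\mathcal E .
$$
Therefore, on every run,
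$$
\mathrm{OPT}\ge\frac{\lambda Y}{1+\varepsilon}-\lambda^2\theta^2(1+\varepsilon)^2\mathcal E-\frac{2\bar w\Delta^2}{\varepsilon a}.
$$
Multiply by $(1+\varepsilon)^6\rho/\lambda$ and use $\rho\theta^2=1$:
$$
(1+\varepsilon)^5\rho Y-(1-\varepsilon)\mathcal E\le\frac{(1+\varepsilon)^{14}}{1-\varepsilon}\,\rho\,\Bigl(\mathrm{OPT}+\frac{2\bar w\Delta^2}{\varepsilon a}\Bigr).
$$
Since $\Delta\le a\Gamma$ and $\varepsilon\le1/2$, this inequality and (20) prove (4).

Finally, $\mathrm{OPT}\ge n\min_iw_i$. When $\Gamma$ and $\bar w/\min_iw_i$ are bounded, taking $\varepsilon=n^{-1/8}$ in (4) gives the factor $\rho+O(n^{-1/8}\log^6n)$. ∎
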